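# A short proof that a Lagrangean bound for scheduling identical parallel machines is computable in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belouadah and Potts obtain a Lagrangean lower bound on the total weighted completion time of $n$ jobs, with integer processing times $p_1,\ldots,p_n$, on identical parallel machines. Their main theorem is that the bound can be computed with $O(n^2+\log n\sum_{i=1}^n\log p_i)$ operations. A short proof is given, based on the observation that the cost of a job in the Lagrangean problem is a piecewise quadratic function of its start time. The same bound is obtained with $O(n^2)$ operations if rounding to an integer counts as one operation, and with $O(n^2+\sum_{i=1}^n\log p_i)$ operations if rounding is used only as in the original method. The original exactness results are also recovered, and the error estimate for instances containing a job of zero weight is halved.

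## 1. Introduction

We consider $n$ jobs, all available at time zero, and $m$ identical parallel machines. Job $i$ ($i=1,\ldots,n$) has a positive integer *processing time* $p_i$ and a nonnegative *weight* $w_i$. A schedule gives each job $i$ the exclusive use of one machine for an uninterrupted period of length $p_i$, which ends at its *completion time* $C_i$. It is required to minimize $\sum_{i=1}^n w_iC_i$.

Smith [9] shows that the shortest weighted processing time (SWPT) order, in which $w_i/p_i$ is nonincreasing, is optimal for one machine, whereas Bruno et al. [3] establish NP-hardness for two. Kawaguchi and Kyan [7] prove that list scheduling in SWPT order has worst-case ratio $(1+\sqrt2)/2$, and von Aspern et al. [1] derive this ratio from a linear programming relaxation. Lower bounds are given by Eastman et al. [4] and Webster [12], while Kramer et al. [8] review exact algorithms.

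Belouadah and Potts [2] base a branch and bound algorithm on a Lagrangean bound $L(\lambda^*)$, which has a multiplier for every unit of time. Although the number of multipliers is pseudopolynomial, their main result [2, Theorem 6] shows that $L(\lambda^*)$ is computable in $O(n^2+\log n\sum_{i=1}^n\log p_i)$ time. Their proof, which is the only one known to us, has four stages. A case analysis shows that certain unit interval costs are unimodal. A second argument shows that the cost of each job is unimodal, and restricts the position of its minimum. The minimum is then located by nested bisection searches. Lastly, it is evaluated through several summation formulae.

We replace these stages by one observation. The multipliers are piecewise linear, so their partial sums are piecewise quadratic, and therefore so is the cost of each job. It remains only to minimize $O(n)$ quadratics per job. This argument needs neither unimodality nor bisection, applies to any piecewise linear multipliers, and gives a time of $O(n^2)$. The relaxation and the multipliers are those of [2]. Handling a cost function through its list of breakpoints is a standard device in scheduling; see Sourd [10] and Vidal et al. [11]. Our contribution is to show that this device suffices when it is applied to the partial sums of the multipliers.

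Time is measured by counting arithmetic operations, comparisons and roundings to an integer. All three are used in [2], although only quotients of certain integers are rounded there. To show that nothing depends on this difference, we also prove a bound of $O(n^2+\sum_{i=1}^n\log p_i)$ with rounding restricted in the same way.

Section 2 records some elementary facts about the SWPT list schedule. In Section 3, we define the lower bound and prove the main result (Theorem 2), after which we analyze the bound further and give an example. Some concluding remarks appear in Section 4.

## 2. Properties of the SWPT schedule

In this section, we introduce the times from which the multipliers are constructed. Let $r_i=w_i/p_i$, and number the jobs so that $r_1\ge\cdots\ge r_n$. The *SWPT schedule* takes the jobs in this order and starts each as early as possible on a least loaded machine. Let $b_i$ be the resulting start time of job $i$, and let $\mathrm{WC}=\sum_{i=1}^n w_i(b_i+p_i)$. Also, define

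$$P=\sum_{i=1}^n p_i,\qquad T=\lceil P/m\rceil,\qquad D=\big\lfloor \big(P+(m-1)\max_i p_i\big)/m\big\rfloor .$$

The start times are nondecreasing integers, and $b_i=0$ for $i\le m$. All machines are busy with other jobs until job $i$ starts, so $mb_i\le P-p_i$. Hence $b_i+p_i\le D$ and $b_i\le T-1$. Moreover, $T=\lfloor (P+m-1)/m\rfloor\le D$. Setting $b_{n+1}=T-1$ and $b_{n+2}=D$, we have

$$0=b_1\le b_2\le\cdots\le b_{n+2}=D.$$

Elmaghraby and Park [5] show that there is also an optimal schedule in which no machine is idle before the last job starts. (Any jobs of zero weight can be appended by list scheduling.) By the same calculation, this schedule ends by time $D$. We use this fact only to explain why the quantity defined below is a lower bound.

## 3. The lower bound

### 3.1. Lagrangean relaxation

Suppose that the limit of $m$ simultaneous jobs is removed, and that each job instead pays a price $\lambda_t\ge0$ for using the interval $[t-1,t]$ ($t=1,\ldots,D$). Let $\Lambda(t)=\lambda_1+\cdots+\lambda_t$, where $\Lambda(0)=0$. The cost of starting job $i$ at time $s$ is then

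$$f_i(s)=w_i(s+p_i)+\Lambda(s+p_i)-\Lambda(s)\qquad(s=0,\ldots,D-p_i),\tag{1}$$

and the Lagrangean bound is

$$L(\lambda)=\sum_{i=1}^n\min_s f_i(s)-m\Lambda(D).\tag{2}$$

This is equation (5) of [2], written in terms of start times. It is a lower bound because a feasible schedule which ends by time $D$ pays at most $m\Lambda(D)$ in prices.

### 3.2. Determination of the multipliers

Let $r_{n+1}=0$. For $t=1,\ldots,D$, define

$$\lambda_t^*=\rho_t+\rho_{t+1}+\cdots+\rho_D,\qquad\text{where }\rho_t=r_j\text{ for }b_j<t\le b_{j+1}\quad(j=1,\ldots,n+1).\tag{3}$$

These are precisely the multipliers of [2, equations (6) and (7)]. There, the breakpoints are the distinct values among $b_1+1,\ldots,b_n+1,T$, and the multipliers vanish from $T$ onwards. Between a breakpoint $b_j+1$ and the next, they decrease at rate $r_j$, where $j$ is the last job having start time $b_j$. Definition (3) makes the same choice, since its range is empty whenever $b_j=b_{j+1}$.

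### 3.3. Solution of the Lagrangean problem

In this subsection, we evaluate (2) for arbitrary piecewise linear multipliers.

**Theorem 1.** *Suppose that $\lambda$ is specified by integers $0=a_1\le\cdots\le a_{q+1}=D$ and by numbers $\alpha_j$ and $\beta_j$ $(j=1,\ldots,q)$, where*

$$\lambda_t=\alpha_j-\beta_j(t-a_j-1)\qquad\text{for }a_j<t\le a_{j+1}.$$

*Then $L(\lambda)$, together with a minimizer of each $f_i$, can be computed in $O(nq)$ time.*

**Proof.** Summing an arithmetic progression gives

$$\Lambda(a_j+x)=\Lambda(a_j)+\alpha_jx-\beta_jx(x-1)/2\qquad(x=0,\ldots,a_{j+1}-a_j).\tag{4}$$

One pass through $j=1,\ldots,q$ yields these $q$ quadratics and the value $\Lambda(D)$.

Consider any job $i$, and cut the range $[0,D-p_i]$ at those points $a_j$ and $a_j-p_i$ which lie inside it. There are fewer than $2q$ pieces. As $s$ varies over one piece, each of $\Lambda(s)$ and $\Lambda(s+p_i)$ is given by a single quadratic from (4). Thus, by (1), $f_i$ is a polynomial of degree at most two on that piece. All the pieces and their polynomials are found in $O(q)$ time by merging the sorted lists $(a_j)$ and $(a_j-p_i)$.

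On a piece $[u,v]$, the increment $f_i(s+1)-f_i(s)$ is linear in $s$ for $s=u,\ldots,v-1$. If it passes from negative to positive, then the minimum over the piece is attained at $\lceil z\rceil$, where $z$ is the zero of this linear function. Otherwise, it is attained at $u$ or $v$. Each piece therefore takes constant time, each job takes $O(q)$ time, and (2) gives $L(\lambda)$. □

### 3.4. Implementation of the lower bound

Our main result is now immediate.

**Theorem 2.** *The bound $L(\lambda^*)$ can be computed with $O(n^2)$ arithmetic operations, comparisons and roundings.*

**Proof.** The SWPT schedule uses at most $n$ machines, so even a naive construction takes $O(n^2)$ time. By (3), Theorem 1 applies with $q=n+1$, $a_j=b_j$ and $\beta_j=r_j$, where $\alpha_{n+1}=0$ and $\alpha_j=\alpha_{j+1}+r_j(b_{j+1}-b_j)$ for $j=n,\ldots,1$. □

### 3.5. Analysis of the lower bound

In this subsection, we restrict the use of rounding and recover the other properties of the bound which are established in [2]. Only now is the ordering of the ratios $r_i$ needed. Let $\lambda=\lambda^*$, and let $\Delta_i(s)=f_i(s+1)-f_i(s)$ for $s=0,\ldots,D-p_i-1$.

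**Theorem 3.** *For each job $i$, the increment $\Delta_i(s)$ is nondecreasing in $s$, is nonnegative for $s\ge b_i$, and is at most $r_i\max\{0,\,s+p_i-b_{i+1}\}$.*

**Proof.** From (1) and (3),

$$\Delta_i(s)=w_i+\lambda^*_{s+p_i+1}-\lambda^*_{s+1}=\sum_{t=s+1}^{s+p_i}(r_i-\rho_t).\tag{5}$$

Since $r_1\ge\cdots\ge r_{n+1}=0$, the term $r_i-\rho_t$ is nondecreasing in $t$, is nonnegative for $t>b_i$, is nonpositive for $t\le b_{i+1}$, and never exceeds $r_i$. Summing over $t$ gives all three assertions. □

Identity (5) corresponds to equations (9) and (10) of [2], and the signs of its terms give Theorem 4 of that paper. Our Theorem 3 shows that $f_i$ is convex and has a minimizer $s$ with $b_i-p_i<s\le b_i$, which gives Theorem 5 of that paper.

The method of [2] uses rounding to obtain $T$, $D$ and the midpoints in bisection searches. We show next that these roundings are also sufficient for our method.

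**Theorem 4.** *If rounding is allowed only for $T$, $D$ and midpoints of integer intervals, then $L(\lambda^*)$ can be computed in $O(n^2+\sum_{i=1}^n\log p_i)$ time.*

**Proof.** The only other numbers that we round are the zeros $z$ in the proof of Theorem 1. Since $\Delta_i$ is nondecreasing, it passes from negative to positive within at most one piece. On such a piece, $\Delta_i(\lceil z\rceil-1)<0<\Delta_i(\lfloor z\rfloor+1)$, so Theorem 3 yields $b_i-p_i\le z\le b_i$. Hence, bisection finds $\lceil z\rceil$ in $O(1+\log p_i)$ steps. □

Finally, we compare the bound with the value of the SWPT schedule. The next result contains Theorems 7 and 8 of [2], and improves the estimate in Theorem 9 of [2] by a factor of two. Its proof uses the familiar division of a Lagrangean gap into subproblem errors and a complementary slackness term [6].

**Theorem 5.** *If $m=1$, or if all processing times equal one, then $L(\lambda^*)=\mathrm{WC}$. If $w_n=0$, then*

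$$\mathrm{WC}-L(\lambda^*)\le\frac12\sum_{i=m+1}^n w_i(p_i-1).$$

**Proof.** Let $e_i=f_i(b_i)-\min_sf_i(s)$, and let $I_t$ be the number of machines which are idle during $[t-1,t]$ in the SWPT schedule. Since $\sum_i f_i(b_i)=\mathrm{WC}+\sum_t(m-I_t)\lambda^*_t$, equation (2) gives

$$\mathrm{WC}-L(\lambda^*)=\sum_{i=1}^ne_i+\sum_{t=1}^DI_t\lambda_t^*.\tag{6}$$

The second sum vanishes in all three cases. For $m=1$, we have $D=P$, so there is no idle time. In the other cases, $I_t=0$ for $t\le b_n$, while $\lambda_t^*=0$ for $t>b_n$, because either $b_n=\lceil n/m\rceil-1=b_{n+1}$ or $r_n=0$.

For the first sum, Theorem 3 gives

$$0\le e_i\le r_i\sum_{s=0}^{b_i-1}\max\{0,\,s+p_i-b_{i+1}\}.$$

If $m=1$ or $p_i=1$, then $b_i+p_i-1\le b_{i+1}$, and so $e_i=0$. In general, $e_i=0$ for $i\le m$ because $b_i=0$. For the other jobs, $b_{i+1}\ge b_i$ implies that $e_i\le r_i(1+2+\cdots+(p_i-1))=w_i(p_i-1)/2$. □

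The factor $1/2$ cannot be reduced. Take $m=2$ and $n=4$, with $p_i=w_i=p$ for $i=1,2,3$, $p_4=1$ and $w_4=0$. Then $b_3=p$, and $\rho_t$ equals one for $t\le p$ and zero thereafter. By (5), $\Delta_3(s)=s$ for $s=0,\ldots,p-1$. Thus, $e_3=p(p-1)/2$, and the estimate holds with equality.

### 3.6. A numerical example

We apply the method to the three-machine instance of [2], whose data form the first rows of Table 1. Here, $T=7$, $D=10$ and $\mathrm{WC}=1225$.

**Table 1.** Data and subproblem solutions

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_i$ | 3 | 3 | 4 | 5 | 2 | 4 |
| $w_i$ | 75 | 66 | 80 | 50 | 10 | 4 |
| $b_i$ | 0 | 0 | 0 | 3 | 3 | 4 |
| minimizer of $f_i$ | 0 | 0 | 0 | 1 | 3 | 4 |
| minimum of $f_i$ | 366 | 339 | 468 | 384 | 59 | 35 |

The distinct values of $b_j$ are $0,3,4,6,10$, at which $\Lambda$ equals $0,141,148,151,151$. On $[0,3]$, equation (4) gives $\Lambda(t)=77t-10t^2$.

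For job 4, the pieces have endpoints $0,1,3,4,5$, at which $f_4$ equals $400,384,410,453,501$. Only $[1,3]$ has an interior integer. On this piece, $f_4(s)=10s^2-27s+401$, whose increment $20s-17$ is positive. The minimum of $f_4$ is therefore 384.

Treating the other jobs similarly, we obtain $L(\lambda^*)=1651-3\cdot151=1198$, in agreement with [2]. In (6), the gap of 27 consists of $e_4=26$ and $I_6\lambda_6^*=1$.

## 4. Concluding remarks

The bound of Belouadah and Potts is computable in polynomial time simply because its multipliers have few linear pieces. The SWPT order is needed only to assess the quality of the bound and to economize on rounding.

Belouadah and Potts suggest that adjusting their multipliers might produce tighter bounds. By Theorem 1, any adjusted multipliers which are specified by $O(n)$ linear pieces can still be evaluated in $O(n^2)$ time, even if they are neither monotone nor convex. Whether such adjustments improve a branch and bound algorithm is a question for computational tests, which we have not undertaken.
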